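\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\IR}{\mathbb{R}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcF}{\mathcal{F}}

\title{Proving the Optimal Error Estimate for Reduced Order Unique
Continuation by Separating Fine and Coarse Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a harmonic function from an interior observation
when its trace lies in a known finite-dimensional space. Burman, Larson,
Larsson, and Lundholm proposed a stabilized reduced order finite element method
for this problem and proved an optimal $H^1$ error estimate with no smallness
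condition on the mesh size. We give a short elementary proof of their estimate.
On fine meshes we subtract the normal equations of the two problems. On coarse
meshes we bound the two solutions separately, using a sum of gradient jumps
along a chain of elements. The argument needs no dual problem and no uniform
discrete stability lemma.
\end{abstract}

\section{Introduction}

A harmonic function in a domain $\Omega$ is determined by its values in a
subdomain $\omega$, but its dependence on those values is in general only
logarithmic \cite{ARRV09}. Prior data can improve this. If the trace belongs to
a known space of dimension $N$, then fitting an observation $u_0$ is a
well-posed least squares problem with $N$ unknowns and a solution $u_N$.

To compute $u_N$, one must replace the harmonic basis functions by finite
element functions, and these can vanish in $\omega$ without vanishing
everywhere. Burman, Larson, Larsson, and Lundholm \cite{BLLL} therefore add
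penalty terms. Their main theoretical result \cite[Proposition 3.2]{BLLL} is
that the resulting approximation satisfies
\begin{equation}\label{eq:goal}
\|u_N-u_{N,h}\|_{H^1(\Omega)}\le C_N\, h\,\|u_0\|_{L^2(\omega)}
\end{equation}
whether or not the mesh size $h$ is small in relation to the stability constant
$K$ of the continuous problem.

Our proof rests on the following observation. When $Kh$ is small, the discrete
problem is a small perturbation of the continuous one. When $Kh$ is not small,
every negative power of $h$ is bounded by a constant times a power of $K$. Then
\eqref{eq:goal} follows from any bound on $u_{N,h}$ that is polynomial in
$h^{-1}$, however wasteful, and such a bound is easy to obtain.

\paragraph{Contributions.}
\begin{itemize}
\item We prove \eqref{eq:goal} for the same method, on the same meshes, and in
any space dimension. The other two results of \cite[Section 3.3]{BLLL}, an
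estimate in the stabilized norm and uniform discrete stability, come out as
by-products.
\item The boundary data enter the constant only through a fixed power of $K$.
The discrete basis enters only through its energy norm error, so it need not
solve any discrete equation exactly.
\end{itemize}

\paragraph{Previous Works.}
Optimal finite element estimates under a finite-dimensional trace assumption
are due to Burman and Oksanen \cite{BO24}, whose primal--dual method already
contains penalties of the kind used below. Neumann traces are treated in
\cite{BOZ24}. The method studied here and the estimate \eqref{eq:goal} belong
to \cite{BLLL}.

Both halves of our argument have precedents. Stability on sufficiently fine
meshes is observed in \cite[(3.21)--(3.22)]{BLLL}, where that route is set
aside because the threshold is hard to characterize. Subtracting normal
equations is a standard perturbation argument, and related ones appear in
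\cite[Proposition 3.1]{BLLL} and \cite{BBCDDP}. Lemma~\ref{lem:chain} is a weak
form of the discrete Poincar\'e inequality of Burman, Hansbo, and Larson
\cite[Lemma 2]{BHL18}. We prove it directly by summing jumps across faces, a
device familiar from finite volume methods \cite{EGH00}. Our contribution is
to show that these simple ingredients suffice for all meshes.

\paragraph{Comparison with the Original Proof.}
The proof in \cite{BLLL} has three stages. The first establishes stability
uniformly in $h$, using a dual problem, its $H^2$ regularity, Galerkin
orthogonality, interpolation estimates, and two integrations by parts. The
second uses this stability to estimate the error in a mesh-dependent norm. The
third transfers that estimate to $H^1(\Omega)$. We replace the first stage by a
telescoping sum and estimate the $H^1$ error directly. Both proofs start from
the classical error estimate for Nitsche's method for the well-posed Dirichlet
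problem. We need only its energy norm part, so no duality argument is hidden
there either.

\paragraph{Outline.}
Section 2 states the problem and the method, Section 3 contains the proof and
some consequences, and Section 4 gives a brief summary.

\paragraph{Notation.}
\begin{itemize}
\item The $L^2(D)$ inner product and norm are $(\cdot,\cdot)_D$ and
$\|\cdot\|_D$. For a symmetric positive semidefinite form $B$ we write
$\|v\|_B^2=B(v,v)$.
\item We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $\Omega$,
$\omega$, the mesh regularity constants, and the parameters $h_0$ and $\beta$
below. In particular, $C$ is independent of $h$, $u_0$, $N$, and the boundary
data.
\end{itemize}

\section{Inverse Problem and Finite Element Method}

\subsection{Inverse Problem}

Let $\Omega\subset\IR^d$ be a bounded connected Lipschitz domain and let
$\omega\subset\Omega$ be open and nonempty. Let $g_1,\dots,g_N$ be linearly
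independent functions on $\partial\Omega$, with harmonic extensions
$\varphi_1,\dots,\varphi_N$. As in \cite{BLLL}, we assume that
$\varphi_n\in H^2(\Omega)$, and we set
$\mcU_N=\operatorname{span}\{\varphi_n\}_{n=1}^N$. Given any
$u_0\in L^2(\omega)$, the continuous problem is
\begin{equation}\label{eq:cont}
\boxed{u_N\in\mcU_N:\qquad (u_N,v)_\omega=(u_0,v)_\omega
\qquad\forall v\in\mcU_N}
\end{equation}

\subsection{Finite Element Method}

For $h\in(0,h_0]$, with $h_0$ fixed independently of the boundary data, let
$\mcT_h$ be a conforming, shape regular, quasi-uniform triangulation of
$\Omega$. Boundary faces may be curved where $\partial\Omega$ is. Let $\mcF_h$
be the set of interior faces and $V_h$ the space of continuous piecewise affine
functions. We use the standard mesh properties
\begin{equation}\label{eq:mesh}
\#\mcF_h\lesssim h^{-d},\qquad |F|\gtrsim h^{d-1},\qquad
h\|z\|_{\partial T}^2\lesssim\|z\|_T^2+h^2\|\nabla z\|_T^2
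\end{equation}
for $F\in\mcF_h$, $T\in\mcT_h$, and $z\in H^1(T)$, see \cite{BS08}.

For a harmonic $v\in H^2(\Omega)$, let $R_hv\in V_h$ be its Nitsche
approximation, defined by
\begin{equation*}
(\nabla R_hv,\nabla z)_\Omega-(\nabla_nR_hv,z)_{\partial\Omega}
+(R_hv-v,\beta h^{-1}z-\nabla_nz)_{\partial\Omega}=0\qquad\forall z\in V_h
\end{equation*}
where $\nabla_n$ is the outward normal derivative. Write $E_hv=R_hv-v$. We use
the classical result \cite{Nit71,Ste95} that, for a fixed $\beta$ that is large
enough in terms of the mesh regularity constants, $R_h$ is a well-defined
linear map and
\begin{equation}\label{eq:nitsche}
\|E_hv\|_{H^1(\Omega)}+h^{-1/2}\|E_hv\|_{\partial\Omega}
\lesssim h\|v\|_{H^2(\Omega)}
\end{equation}

With $[\cdot]$ the jump across a face and $\nabla_\tau$ the tangential gradient
on $\partial\Omega$, the penalty forms are
\begin{align*}
s_h(y,z)&=\sum_{F\in\mcF_h}h([\nabla y],[\nabla z])_F\\
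\sigma_h(y,z)&=s_h(y,z)+h^{-1}(y,z)_{\partial\Omega}
+h(\nabla_\tau y,\nabla_\tau z)_{\partial\Omega}
\end{align*}
The discrete solution is $u_{N,h}=R_hw$, where $w\in\mcU_N$ solves
\begin{equation}\label{eq:disc}
\boxed{(R_hw,R_hv)_\omega+\sigma_h(E_hw,E_hv)=(u_0,R_hv)_\omega
\qquad\forall v\in\mcU_N}
\end{equation}

This is the method \cite[(3.37)]{BLLL} written without coordinates. Indeed, if
$v=\sum_n\widehat v_n\varphi_n$, then $v$ and $R_hv$ are the functions called
$I\widehat v$ and $I_h\widehat v$ there. Since $v\in H^2(\Omega)$, we have
\begin{equation}\label{eq:jumps}
[\nabla E_hv]=[\nabla R_hv]
\end{equation}
so the left side of \eqref{eq:disc} is the form $m_h(R_hw,R_hv)$ of
\cite{BLLL}.\footnote{The tangential term in \cite[(3.24)]{BLLL} has
$I_h\widehat v$ in its first argument, which we read as a misprint for
$I\widehat v$. Taken literally, the term drops out of the method. All proofs
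below hold with or without it.} We take $w$, or equivalently its coefficient
vector, as the unknown because $R_h$ need not be injective on a coarse mesh.
The penalties in $m_h$ vanish on $\mcU_N$, so the error in the stabilized norm
of \cite{BLLL} is
\begin{equation*}
\|u_N-u_{N,h}\|_{m_h}^2=\|u_N-u_{N,h}\|_\omega^2+\|E_hw\|_{\sigma_h}^2
\end{equation*}

\section{Analysis of the Method}

\subsection{The Continuous Problem}

Harmonic functions are analytic and $\Omega$ is connected, so
$\|\cdot\|_\omega$ is a norm on the finite-dimensional space $\mcU_N$. Hence
the stability constant
\begin{equation}\label{eq:K}
\boxed{K=\max_{0\ne v\in\mcU_N}\frac{\|v\|_{H^2(\Omega)}}{\|v\|_\omega}}
\end{equation}
satisfies $1\le K<\infty$. Moreover, \eqref{eq:cont} is an orthogonal
projection. It has a unique solution, and $\|u_N\|_\omega\le\|u_0\|_\omega$.

\subsection{The Discrete Problem}

Let $v\in\mcU_N$. Since $R_hv$ is affine on each element, the trace inequality
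in \eqref{eq:mesh} gives
\begin{equation*}
\sum_{T\in\mcT_h}h\|\nabla E_hv\|_{\partial T}^2
\lesssim\|\nabla E_hv\|_\Omega^2+h^2\|v\|_{H^2(\Omega)}^2
\end{equation*}
The left side controls both gradient terms in $\|E_hv\|_{\sigma_h}^2$. By
\eqref{eq:nitsche} and \eqref{eq:K}, there is thus a constant
$1\le C_0\lesssim1$ such that
\begin{equation}\label{eq:delta}
\boxed{\|E_hv\|_{H^1(\Omega)}+\|E_hv\|_{\sigma_h}\le\delta\|v\|_\omega
\qquad\forall v\in\mcU_N,\qquad\delta=C_0Kh}
\end{equation}
We use this bound when $\delta\le1/2$, and the following lemma otherwise.

\begin{lem}\label{lem:chain}
Every $z\in V_h$ satisfies
\begin{equation}\label{eq:chain}
\boxed{\|z\|_{H^1(\Omega)}\lesssim\|z\|_\omega+h^{-d}\|z\|_{s_h}}
\end{equation}
\end{lem}

\begin{proof}
Fix an element $T_0$. Let $p$ be the affine function with gradient
$\nabla z|_{T_0}$ and the same mean over $\Omega$ as $z$. Every element can be
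reached from $T_0$ by crossing interior faces, each at most once, and at each
crossing $\nabla z$ changes by the constant jump on that face. The Poincar\'e
inequality, the Cauchy--Schwarz inequality, and \eqref{eq:mesh} therefore give
\begin{align*}
\|z-p\|_{H^1(\Omega)}&\lesssim\|\nabla(z-p)\|_{L^\infty(\Omega)}
\le\sum_{F\in\mcF_h}\bigl|[\nabla z]_F\bigr|\\
&\le\Bigl(\sum_{F\in\mcF_h}\frac1{h|F|}\Bigr)^{1/2}\|z\|_{s_h}
\lesssim h^{-d}\|z\|_{s_h}
\end{align*}
All norms on the affine functions are equivalent, so
$\|p\|_{H^1(\Omega)}\lesssim\|p\|_\omega\le\|z\|_\omega+\|z-p\|_{H^1(\Omega)}$.
The triangle inequality completes the proof.
\end{proof}

\subsection{Error Estimates}

\begin{prop}\label{prop:main}
For every $h\in(0,h_0]$ and $u_0\in L^2(\omega)$, problem \eqref{eq:disc} has a
unique solution, and
\begin{equation}\label{eq:main}
\boxed{\|u_N-u_{N,h}\|_{H^1(\Omega)}\lesssim K^{d+1}h\,\|u_0\|_\omega}
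\end{equation}
\end{prop}

\begin{proof}
Taking $v=w$ in \eqref{eq:disc} gives
$\|u_{N,h}\|_\omega^2+\|E_hw\|_{\sigma_h}^2=(u_0,u_{N,h})_\omega$, and hence
\begin{equation}\label{eq:energy}
\|u_{N,h}\|_\omega\le\|u_0\|_\omega,\qquad
\|u_{N,h}\|_{s_h}\le\|E_hw\|_{\sigma_h}\le\|u_0\|_\omega
\end{equation}
where we also used \eqref{eq:jumps}. If $u_0=0$, then $u_{N,h}=0$ by
Lemma~\ref{lem:chain}. The harmonic function $w=-E_hw$ then has zero trace by
\eqref{eq:energy}, so $w=0$. The square system \eqref{eq:disc} is therefore
uniquely solvable. By linearity we may now assume $\|u_0\|_\omega=1$.

\medskip\noindent\emph{Coarse meshes: $\delta>1/2$.}
Here $h^{-1}\lesssim K$. We bound $u_N$ by \eqref{eq:K}, and $u_{N,h}$ by
\eqref{eq:chain} and \eqref{eq:energy}, to obtain
\begin{equation}\label{eq:coarse}
\|u_N\|_{H^1(\Omega)}+\|u_{N,h}\|_{H^1(\Omega)}
\lesssim K+1+h^{-d}\lesssim K^d\lesssim K^{d+1}h
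\end{equation}

\medskip\noindent\emph{Fine meshes: $\delta\le1/2$.}
From $w=u_{N,h}-E_hw$ we get $\|w\|_\omega\le1+\delta\|w\|_\omega$, so
$\|w\|_\omega\le2$. Insert $R_hv=v+E_hv$ in \eqref{eq:disc} and subtract
\eqref{eq:cont}. For all $v\in\mcU_N$ this gives
\begin{equation}\label{eq:identity}
(w-u_N,v)_\omega
=(u_0-u_{N,h},E_hv)_\omega-\sigma_h(E_hw,E_hv)-(E_hw,v)_\omega
\end{equation}
By \eqref{eq:delta} and \eqref{eq:energy}, the three terms on the right are
bounded in absolute value by $2\delta\|v\|_\omega$, $\delta\|v\|_\omega$, and
$2\delta\|v\|_\omega$. The choice $v=w-u_N$ yields
$\|w-u_N\|_\omega\le5\delta$. Using \eqref{eq:K} and \eqref{eq:delta} once
more,
\begin{equation}\label{eq:fine}
\|u_N-u_{N,h}\|_{H^1(\Omega)}
\le K\|u_N-w\|_\omega+\|E_hw\|_{H^1(\Omega)}
\le(5K+2)\delta\lesssim K^2h
\end{equation}
Since $K^2\le K^{d+1}$, the proof is complete.
\end{proof}

This proves \cite[Proposition 3.2]{BLLL}. The remarks below are not needed for
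that result.

\begin{rem}[The intermediate results of the original proof]
The estimate of \cite[Proposition 3.1]{BLLL} holds in the form
\begin{equation*}
\|u_N-u_{N,h}\|_{m_h}\le7\delta\|u_0\|_\omega\lesssim Kh\|u_0\|_\omega
\end{equation*}
Indeed, let $\|u_0\|_\omega=1$. On coarse meshes the left side is at most
$3<6\delta$ by \eqref{eq:energy}. On fine meshes it is at most
$\|u_N-w\|_\omega+\|E_hw\|_\omega+\|E_hw\|_{\sigma_h}\le5\delta+2\delta$.

For the stability result \cite[Lemma 3.1]{BLLL}, let $v\in\mcU_N$ and
$\mu^2=\|R_hv\|_\omega^2+\|E_hv\|_{\sigma_h}^2$. On fine meshes,
\eqref{eq:delta} gives $\|v\|_\omega\le2\mu$. On coarse meshes, the trace
theorem and Lemma~\ref{lem:chain} give
$\|v\|_{\partial\Omega}\le\|E_hv\|_{\partial\Omega}+\|R_hv\|_{\partial\Omega}
\lesssim K^d\mu$. Both $\|\cdot\|_\omega$ and $\|\cdot\|_{\partial\Omega}$ are
norms on $\mcU_N$. Thus $\|\widehat v\|_{\IR^N}\le C\mu$ on all meshes, with
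$C$ depending on the $g_n$ but not on $h$.
\end{rem}

\begin{rem}[The constant]
Let $\lambda_{\min}$ be the smallest eigenvalue of the Gram matrix with entries
$(\varphi_i,\varphi_j)_\omega$. The Cauchy--Schwarz inequality gives
\begin{equation*}
K^2\le\lambda_{\min}^{-1}\sum_{n=1}^N\|\varphi_n\|_{H^2(\Omega)}^2
\end{equation*}
The constant in \eqref{eq:main} thus depends on the same quantities as the
unspecified constant in \cite{BLLL}, where $\|\varphi_n\|_{H^2(\Omega)}$ is
bounded by a multiple of $\|g_n\|_{H^{3/2}(\partial\Omega)}$. It grows at most
exponentially in $N$ whenever $K$ does.

The exponent $d+1$ comes only from the crude Lemma~\ref{lem:chain}. For
polygonal and polyhedral domains, \cite[Lemma 2]{BHL18} states that
$h\|z\|_{H^1(\Omega)}\lesssim\|z\|_\omega+\|z\|_{s_h}$ for all $z\in V_h$. With
this inequality the bound in \eqref{eq:coarse} becomes $K+h^{-1}\lesssim K^2h$,
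and \eqref{eq:main} holds with $K^2$ in place of $K^{d+1}$.
\end{rem}

\begin{rem}[Other discrete bases]
Nitsche's method was used only through \eqref{eq:nitsche}.
Proposition~\ref{prop:main} therefore holds for every linear map
$R_h:\mcU_N\to V_h$ that satisfies this bound. This covers bases computed by an
inexact solver or by a trained network, provided they reach that accuracy. Such
bases generally lack the Galerkin orthogonality used in the original proof.
\end{rem}

\section{Conclusions}

The optimal $H^1$ estimate of \cite{BLLL} follows on all meshes from two facts:
\begin{enumerate}
\item When $Kh$ is small, the discrete normal equations are an $O(Kh)$
perturbation of the continuous ones.
\item When $Kh$ is not small, it suffices that the jump penalty bounds the
discrete solution up to some power of $h^{-1}$.
\end{enumerate}
The threshold between the two cases appears only in the proof, and the method
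can be used without knowing it.

\end{document}
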